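# Inverse Concave Bandits with an Unknown Demonstrator

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse bandit estimator recovers rewards from the actions of a learning agent. We study this problem for bounded concave rewards on a convex set in $\mathbb R^d$, with Gaussian noise and an unknown learning algorithm. We assume that, on every concave reward in a somewhat wider range, the algorithm has regret at most $C\sqrt t$ at all times $t\le T$ with probability $1-\delta$. Writing $\kappa=C^2/\log(1/\delta)\ge1$, we also require $\log(1/\delta)\gtrsim d\log(2\kappa)+\log\log T$.

Under these assumptions, a linear program whose only input is one action sequence recovers the set of $\varepsilon$-optimal actions for every $\varepsilon\ge 6C/\sqrt T$. When $C$ is a large power of $\log T$, the recovered sets have the correct width in every direction up to a factor
$$\exp\Big((1+o(1))\sqrt{\log\kappa\,\log T}\Big)=T^{o(1)}.$$
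For fixed $d\ge2$ and $\delta=1/T$, this factor is minimax optimal, including the constant in the exponent. For affine rewards, we recover each gap above $2C/\sqrt T$ up to a factor $O(\kappa)$, which is also optimal. In the same regime of $C$, we show that the confidence requirement is necessary up to a constant factor.

## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward function from behavior (Ng & Russell, 2000). Optimal behavior is a poor source of such information, because it shows which action is best and does not show how much worse the others are. An agent that is still learning must try other actions, and its choices carry information about their rewards.

Guo et al. (2022) made this precise for two multi-armed bandit algorithms, and Guha et al. (2024) treated Phased Elimination in linear bandits. Our starting point is *Inverse Linear Bandits via Linear Programs* (Anonymous; henceforth ILB). It handles both LinUCB and Phased Elimination with one linear program (LP) that needs no hyperparameters.

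Three restrictions remain in ILB: the reward is linear, the demonstrator runs one of two algorithms, and the estimator is given the optimal reward approximately. ILB lists nonlinear rewards and further algorithms as future work. There is also reason to doubt that the algorithm can be left unspecified. Guo et al. observe that explore-then-commit has sublinear regret and conceals the gaps. Abdel Sadek et al. (2026) show that low regret on the true instance identifies little beyond the best action.

We remove all three restrictions for demonstrators with an anytime, high-confidence $\sqrt t$ regret bound over concave rewards. Such a demonstrator cannot spread its actions widely, since that would cost regret. It cannot concentrate them too narrowly either, since it would then miss the optimum of a slightly tilted reward. We determine how closely these two constraints pin down the reward.

**Our Contributions.** The upper bounds use the model and Assumption 1 of Section 3. The lower bounds require $\kappa$ to be large and $C$ to be at least twice an attainable regret constant.

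- We give an LP estimator for every concave reward with values in $[0,1]$. For $6C/\sqrt T\le\varepsilon\le1$, it recovers the $\varepsilon$-optimal set up to a factor $(2000\kappa)^4\exp\sqrt{2\log(2000\kappa)\log(1/\varepsilon)}$ in every direction (Theorem 4).
- We construct a demonstrator in the plane that hides a factor with the same leading exponent, even from an estimator that knows its code (Theorem 1).
- For affine rewards, we show that the optimal factor for individual gaps is $\Theta(\kappa)$ (Theorems 1 and 3). Rewards with quadratic gaps have their level sets recovered up to $O(\kappa^2)$ (Theorem 6).
- When $\kappa$ exceeds a fixed polynomial in $d\log T$, we show that $\log(1/\delta)\gtrsim d\log\kappa$ is necessary for an estimator that is not told the algorithm (Theorem 2).

These results do not contain those of ILB, because LinUCB and Phased Elimination have no regret guarantee for nonlinear rewards.

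## 2 Related Work

**Convex Bandits.** Regret $\mathrm{poly}(d,\log T)\sqrt T$ is attainable for concave rewards (Agarwal et al., 2013; Fokkema et al., 2024). That low regret forces exploration goes back to Lai & Robbins (1985). The closest result of this kind is due to Banerjee et al. (2023), who lower bound the spectrum of the design matrix of any $\sqrt T$-regret linear bandit algorithm on a curved action set. Our Lemma 2 uses the same change-of-measure principle along a single trajectory, with nonlinear alternatives. Tilting a convex function is a standard way to build alternatives (see Zhu et al., 2016).

**IRL.** Besides the works above, Petriconi et al. (2026) study inversion from the action probabilities of a randomized bandit learner. Inferring payoffs from a regret inequality is an idea of Nekipelov et al. (2015), who use it for auctions. Describing concave utilities by linear inequalities is classical (Afriat, 1967). The capped averages in Appendix D are the zonoid trimmed regions of Koshevoy & Mosler (1997).

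Our results are consistent with the impossibility result of Abdel Sadek et al. Their learner always plays one arm, whereas ours must have low regret on a whole class of rewards. We know of no earlier guarantee for inverse bandits with general concave rewards.

## 3 Problem Formulation

**Stochastic Concave Bandits.** Let $\mathcal A\subset\mathbb R^d$ be compact and convex, and let $\mathcal F$ be the set of continuous concave functions $r:\mathcal A\to[-6,6]$. In round $t\le T$, a possibly randomized algorithm picks $a_t\in\mathcal A$ and observes $r(a_t)$ plus independent standard Gaussian noise. The gap function is $\Delta_r=\max r-r$.

**The Demonstrator.** An algorithm is a *$(C,\delta)$-demonstrator* if, for every $r\in\mathcal F$, with probability at least $1-\delta$,
$$\sum_{s\le t}\Delta_r(a_s)\le C\sqrt t\qquad\text{for all }t\le T.\tag{1}$$
We write $L=\log(1/\delta)$ and $\kappa=C^2/L$.

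**Assumption 1.** $\kappa\ge1$ and $L\ge 8(d+1)\log(2001\kappa)+8\log\log_2(2T)$.

Such demonstrators exist. Fokkema et al. (2024, Theorem 1) obtain regret $d^{3.5}\sqrt n\,\mathrm{polylog}(n,d,1/\delta)$ over $n$ rounds with probability $1-\delta$, for $[0,1]$-valued convex losses on any convex body with sub-Gaussian noise. Rescaling and restarting at powers of two gives (1) with $C=\mathrm{poly}(d,\log(T/\delta))$. Assumption 1 then holds for $\delta=1/T$ once $T$ is large relative to $d$.

We say that $(C,\delta)$ *has slack in dimension $d$* if every convex body of dimension at most $d$ admits a $(C/2,\delta/2)$-demonstrator.

**Inverse Concave Bandits.** The true reward $r^*\in\mathcal F$ takes values in $[0,1]$. Its gap function is $\Delta$, and its level sets are $\mathcal A_\varepsilon=\{a\in\mathcal A:\Delta(a)\le\varepsilon\}$. These sets determine $r^*$ up to an additive constant. The estimator sees $a_1,\dots,a_T$ from one run and sees no rewards.

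The width of a set $K$ in direction $u$ is $w_u(K)=\max_{a,b\in K}\langle u,a-b\rangle$. A nonempty compact convex set $K$ estimates $\mathcal A_\varepsilon$ with *distortion* $D$ if
$$K\subseteq\mathcal A_\varepsilon\qquad\text{and}\qquad w_u(\mathcal A_\varepsilon)\le D\,w_u(K)\ \text{ for all }u.$$
In that case $K\subseteq\mathcal A_\varepsilon\subseteq b+D(K-K)$ for every $b\in\mathcal A_\varepsilon$. An observer who knows only an optimal action $a^*$ attains distortion $1/\varepsilon$ with $K=a^*+\varepsilon(\mathcal A-a^*)$. This is the baseline that watching a learner should improve.

*Remark on the model.* We measure error in the action space because a concave reward can fall sharply just outside the convex hull of the pulled actions. We let $\mathcal F$ have a wider range than $r^*$ because a learner that finds an action at the top of the permitted range has no reason to explore further.

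## 4 Fundamental Limits on Inverse Reward Estimation

The lower bound in ILB limits what can be learned even with the rewards in hand. Ours has a different source. The demonstrator can tell two rewards apart, but plays the same actions under both.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that Assumption 1 holds with $d=2$, that $(C,\delta)$ has slack in dimension $2$, and that $\rho:=c\kappa\ge12$. In each case below, some $(C,\delta)$-demonstrator plays one fixed action sequence with probability at least $1-\delta$ under each of the two rewards.*

*(a) The rewards are $1-x_1$ and $1-x_1-|x_2|$, on a planar convex body depending only on $\rho$. For every $\varepsilon\in(0,1/2]$, the widths of their $\varepsilon$-level sets in the direction $(0,1)$ differ by a factor of at least*
$$\rho^{-3}\exp\sqrt{2\log\rho\,\log(1/\varepsilon)}.$$

*(b) The rewards are $1-x/\rho$ and $1-x$, on $[0,1]$.*

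In case (a), no set has distortion below the displayed factor for both rewards. Every estimator therefore fails to achieve such a distortion with probability at least $(1-\delta)/2$ on one of them.

The next theorem shows that Assumption 1 cannot be weakened by more than a constant factor when $\kappa$ is large.

**Theorem 2.** *There is an absolute constant $c'$ with the following property. Let $d\ge2$, $T\ge3$, $\delta\le1/2$ and $\kappa\ge c'(d\log T)^8$. Suppose that $(C,\delta)$ has slack in dimension $d$ and that $L\le(d/10)\log\kappa$. Fix $\varepsilon\in(0,1)$ and an estimator on the unit ball that is not told the algorithm. Then for some $(C,\delta)$-demonstrator and some $r^*$, the estimator fails with probability at least $1/4$ to achieve any distortion below $1/\varepsilon$.*

## 5 Warmup: Reward Estimator for Affine Rewards

The LP in ILB imposes one confidence interval per round, with a shape derived from the demonstrator's algorithm. We impose the regret inequality itself and make the optimal reward $\mu$ a variable.

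> **Algorithm 1 (affine rewards).** Given $\mathcal A$, the actions $a_1,\dots,a_T$ and a query $a\in\mathcal A$, return the supremum $\hat\Delta_{\rm aff}(a)$ of $\mu-\langle\theta,a\rangle$ over $(\theta,\mu)$ satisfying
> $$\langle\theta,b\rangle\le\mu\quad\forall b\in\mathcal A,\qquad \sum_{s\le t}\big(\mu-\langle\theta,a_s\rangle\big)\le\sqrt t\quad\forall t\le T.$$

**Theorem 3.** *Let $r^*$ be affine, let Assumption 1 hold, and let $T\ge4C^2$. For every $(C,\delta)$-demonstrator, with probability at least $1-2\delta^{1/8}$,*
$$\Delta(a)\le C\hat\Delta_{\rm aff}(a)\le108\,\kappa\,\max\{\Delta(a),\,2C/\sqrt T\}\qquad\text{for all }a\in\mathcal A.$$

The guarantee is multiplicative and covers actions that were never pulled. Theorem 1(b), applied at $x=1$, shows that the factor $\kappa$ is optimal up to a constant once $2C/\sqrt T\le1/\rho$.

## 6 Unified Estimator for Concave Rewards

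A convex gap function is the supremum of its affine minorants. These minorants can be negative, so we drop the first constraint of Algorithm 1 and count only positive parts in the second.

> **Algorithm 2 (concave rewards).** Given $a_1,\dots,a_T$ and a query $a\in\mathbb R^d$, return the supremum $\hat\Delta(a)$ of $\mu-\langle\theta,a\rangle$ over $(\theta,\mu)$ satisfying
> $$\sum_{s\le t}\big(\mu-\langle\theta,a_s\rangle\big)_+\le\sqrt t\qquad\forall t\le T.$$

With one slack variable per round, this is an LP with $T+d+1$ variables. It does not use $\mathcal A$, $C$, $\delta$ or the optimal reward. The constant $C$ serves only to label the estimated level sets $\hat{\mathcal A}_\varepsilon=\{a:C\hat\Delta(a)\le\varepsilon\}$.

**Theorem 4.** *Let Assumption 1 hold. For every $r^*$ and every $(C,\delta)$-demonstrator, the following holds with probability at least $1-2\delta^{1/8}$. We have $\Delta\le C\hat\Delta$ on $\mathcal A$, and for all $\varepsilon\in[6C/\sqrt T,1]$ the set $\hat{\mathcal A}_\varepsilon$ estimates $\mathcal A_\varepsilon$ with distortion*
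$$D(\varepsilon)=(2000\kappa)^4\exp\sqrt{2\log(2000\kappa)\log(1/\varepsilon)}.$$

Substituting $\varepsilon=6C/\sqrt T$ into Theorems 1(a) and 4 gives the sharp rate.

**Corollary 5.** *Fix $d\ge2$. Let $\delta=1/T$ and $C=(\log T)^b$ for a sufficiently large constant $b$. Consider the least distortion at level $6C/\sqrt T$ that an estimator can guarantee with probability $3/4$, over all compact convex $\mathcal A\subset\mathbb R^d$, rewards $r^*$ and $(C,\delta)$-demonstrators. As $T\to\infty$, it equals*
$$\exp\Big((1+o(1))\sqrt{\log\kappa\,\log T}\Big).$$

*Remark on the rate.* The ratio $w_u(\mathcal A_\varepsilon)/\varepsilon$ grows as $\varepsilon$ falls. Each time it grows by a factor of about $\kappa$, the demonstrator must inspect the wider region. It can postpone the inspection until the cost is too small to reveal anything, but hiding a $k$-th factor of $\kappa$ requires waiting until $\varepsilon$ has fallen by a further factor of about $\kappa^k$. Hiding $\kappa^k$ in total thus requires $1/\varepsilon\approx\kappa^{k^2/2}$. Both proofs make this count precise.

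Additional structure gives stronger conclusions.

**Theorem 6.** *Let Assumption 1 hold and let $\varepsilon_*=6C/\sqrt T\le1$. With probability at least $1-2\delta^{1/8}$, the following statements hold together with Theorem 4.*

*(a) If $\Delta^{1/p}$ is convex for some $p>1$, then $D(\varepsilon)$ can be replaced by $3(1000\kappa)^{p/(p-1)}$. This covers $\Delta(a)=(a-a^*)^\top M(a-a^*)$ with $p=2$, for any $M\succeq0$.*

*(b) Suppose $r^*$ is a polynomial of degree at most $m$. Put $D=D(\varepsilon_*)$ and $\bar a_t=\frac1t\sum_{s\le t}a_s$. Let $\tilde\Delta(a)$ be the infimum of those $\varepsilon\in[\varepsilon_*,1]$ for which $a-\bar a_T\in D(\hat{\mathcal A}_\varepsilon-\hat{\mathcal A}_\varepsilon)$. Then, for a constant $c_m$ depending only on $m$,*
$$\frac{\Delta(a)}{c_mD^m}\le\tilde\Delta(a)\le\max\{\Delta(a),\varepsilon_*\}\qquad\text{for all }a\in\mathcal A.$$

## 7 Conclusion

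An anytime, high-confidence $\tilde O(\sqrt t)$ regret bound over concave rewards forces a learner to reveal the level sets of its reward up to a factor $T^{o(1)}$. One LP extracts them at the optimal rate. We have not optimized the constants or run experiments. Non-Gaussian noise and Markov decision processes remain open.

## A Preliminary Lemmas and Definitions

Put $H=1000\kappa$ and $\varepsilon_t=C/\sqrt t$. Let $\mathcal T$ be the set of powers of $4$ in $[C^2,T]$, and let $a^*$ be an optimal action. Assumption 1 gives $C^2\ge L\ge1$.

**Lemma 1.** *Fix $u$ with $w_u(\mathcal A)>0$. For $y>0$, put $w(y)=w_u(\mathcal A_y)$ and $\sigma(y)=w(y)/y$. Then $w$ is nondecreasing and constant on $[1,\infty)$, while $\sigma$ is positive and nonincreasing. Moreover,*
$$|\langle u,a-b\rangle|\le\sigma(y)\max\{y,\Delta(a)\}\qquad(a\in\mathcal A,\ b\in\mathcal A_y).$$

*Proof.* The claims about $w$ hold because the level sets are nested and $\Delta\le1$. For $y\le y'$, convexity gives $a^*+(y/y')(\mathcal A_{y'}-a^*)\subseteq\mathcal A_y$, so $\sigma(y)\ge\sigma(y')$. For the last claim, both $a$ and $b$ lie in $\mathcal A_{y'}$ with $y'=\max\{y,\Delta(a)\}$. ∎

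For $t\in\mathcal T$, let $\mathcal L_t$ be the set of affine functions $\ell$ on $\mathcal A$ such that
$$|\ell|\le6\max\{\varepsilon_t,\Delta\}\ \text{ on }\mathcal A,\qquad \max_{\mathcal A_{\varepsilon_t}}\ell\ge3\varepsilon_t.$$

**Lemma 2.** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-2\delta^{1/8}$ on which (1) holds for $r^*$ and*
$$\sum_{s\le t}\Big(\big|\min\{\ell(a_s),3\varepsilon_t\}\big|-\frac{6\Delta(a_s)}H\Big)_+^2\ge\frac L{12}\qquad\text{for all }t\in\mathcal T,\ \ell\in\mathcal L_t.\tag{2}$$

*Proof.* Fix $t\in\mathcal T$, and write $\varepsilon=\varepsilon_t\le1$ and $\gamma=6/H$.

**A net.** The affine functions on $\mathcal A$ form a space of dimension at most $d+1$. Give it the norm $\max_{\mathcal A}|\ell|/\max\{\varepsilon,\Delta\}$. Since $\mathcal L_t$ lies in the ball of radius $6$, the volume bound gives a deterministic $\gamma$-net $\mathcal N_t\subseteq\mathcal L_t$ of size at most $(1+12/\gamma)^{d+1}\le(2001\kappa)^{d+1}$.

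**Alternatives.** For $\ell'\in\mathcal N_t$, define
$$\psi=\min\{\ell'+2\gamma\Delta,\ 3\varepsilon\},\qquad r'=r^*+\psi.$$
The function $r'$ is the minimum of $(1-2\gamma)r^*+\ell'+2\gamma\max r^*$ and $r^*+3\varepsilon$, so it is concave. Its values lie in $[-6,4]$, and hence $r'\in\mathcal F$.

At a point of $\mathcal A_\varepsilon$ where $\ell'\ge3\varepsilon$, we have $r'\ge\max r^*+2\varepsilon$. Therefore $\Delta_{r'}\ge2\varepsilon-\psi$ everywhere.

**Change of measure.** Let $E$ be the event $\sum_{s\le t}\psi(a_s)^2\le L/2$. On $E$, the regret for $r'$ at time $t$ is at least $2C\sqrt t-\sqrt{tL/2}>C\sqrt t$. Thus $\mathbb P_{r'}(E)\le\delta$.

Let $\eta_s$ be the noise under $r'$. The likelihood ratio of the first $t$ rounds is
$$\Lambda=\frac{d\mathbb P_{r^*}}{d\mathbb P_{r'}}=\exp\Big(-\sum_{s\le t}\psi(a_s)\eta_s-\tfrac12\sum_{s\le t}\psi(a_s)^2\Big).$$
The variable $\Lambda^2\exp(-\sum_{s\le t}\psi(a_s)^2)$ is the terminal value of an exponential martingale and has mean one under $r'$. By Cauchy–Schwarz,
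$$\mathbb P_{r^*}(E)\le\big(\mathbb P_{r'}(E)\,\mathbb E_{r'}[\Lambda^2\mathbf 1_E]\big)^{1/2}\le(\delta e^{L/2})^{1/2}=\delta^{1/4}.$$
Let $\mathcal E$ be the event that (1) holds and none of the events $E$ occurs. There are at most $(2001\kappa)^{d+1}\log_2(2T)\le\delta^{-1/8}$ such events, so $\mathcal E$ has the claimed probability.

**From the net to all of $\mathcal L_t$.** Take $\ell\in\mathcal L_t$ and a net point $\ell'$ with $|\ell'-\ell|\le\gamma(\varepsilon+\Delta)$. Put $e=(|\min\{\ell,3\varepsilon\}|-\gamma\Delta)_+$. Then
$$-e-\gamma\varepsilon\le\psi\le e+\gamma\varepsilon+\min\{4\gamma\Delta,3\varepsilon\},$$
and so $\psi^2\le3e^2+3\gamma^2\varepsilon^2+36\gamma\varepsilon\Delta$. On $\mathcal E$ we have $t\varepsilon^2=C^2$ and $\varepsilon\sum_{s\le t}\Delta(a_s)\le C^2$. Summing gives
$$\frac L2<3\sum_{s\le t}e(a_s)^2+39\gamma C^2\le3\sum_{s\le t}e(a_s)^2+\frac L4 .\qquad∎$$

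## B Proofs for Section 4

We work with losses $h=1-r$, which are convex and have oscillation at most $12$. In this appendix, $O(\cdot)$ hides only absolute constants.

### B.1 A masking demonstrator

Suppose $0\in\mathcal A$, and let $f\le g$ be $[0,1]$-valued convex losses that vanish at $0$. Fix $N,Q,\rho\ge1$. For each $\varepsilon=2^{-j}$ with $j\ge5$, suppose we have a *checklist* of at most $N$ pairs $(x,\alpha)$ with $x\in\mathcal A$. It must contain $(0,\varepsilon)$, and each pair must satisfy
$$\varepsilon\le\alpha\le1,\qquad g(x)/\alpha^2\le300\rho/\varepsilon.\tag{3}$$

A loss $h$ *matches* $f$ at accuracy $\varepsilon$ if $|h(x)-f(x)|\le\alpha$ for every pair in that checklist. Matching $g$ is defined in the same way. We call $h$ *safe* if, for every $\varepsilon$, matching $f$ or $g$ at accuracy $\varepsilon$ implies $\min h\ge-Q\varepsilon$.

Put $\bar L=\log\big(8N(6+\log_2T)^2/\delta\big)$. To *switch* means to run a fresh $(C/2,\delta/2)$-demonstrator for all remaining rounds.

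> **Algorithm 3.** For epochs $j=5,6,\dots$, with $\varepsilon=2^{-j}$:
>
> 1. For each pair $(x,\alpha)$ and each $i=0,\dots,\lceil\log_2(1/\alpha)\rceil$, pull $x$ for a batch of $\lceil8\bar L4^i\rceil$ rounds. Switch if the batch's average loss exceeds $g(x)+2^{-i-1}$.
> 2. Continue if the last average of every pair is within $\alpha/2$ of $f(x)$, or if the last average of every pair is within $\alpha/2$ of $g(x)$. Otherwise switch.
> 3. Pull $0$ for $\lceil\rho\bar L/\varepsilon^2\rceil$ rounds.

Until it switches, the algorithm follows a fixed schedule determined by the checklists, $\rho$ and $\bar L$.

**Lemma 3.** *There is an absolute constant $c_1$ such that, for every $h$, the following holds with probability at least $1-\delta/4$. If $h\in\{f,g\}$, Algorithm 3 never switches. If $h$ is safe, its regret is at most $c_1NQ\sqrt{\rho\bar Lt}$ at every time $t$ up to the switch.*

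*Proof.* A completed epoch $j$ lasts at least $4^j$ rounds, so at most $N(6+\log_2T)^2$ batches start. A batch with index $i$ has error above $2^{-i-1}$ with probability at most $2e^{-\bar L}$. With probability at least $1-\delta/4$, no batch has such an error. The first claim follows on this event, since $f\le g$.

Now let $h$ be safe. Passing Step 2 at accuracy $\varepsilon$ implies that $h$ matches $f$ or $g$. Hence $h(0)\le\varepsilon$ and $\min h\ge-Q\varepsilon$, so Step 3 costs $O(Q\rho\bar L/\varepsilon)$.

In an epoch $j\ge6$, the previous epoch gives $\min h\ge-2Q\varepsilon$. Batch $0$ costs $O(\bar L)$, and batch $i\ge1$ runs only if $h(x)\le g(x)+2^{1-i}$. By (3), one pair therefore costs
$$O\Big(\bar L\,\frac{g(x)+Q\varepsilon}{\alpha^2}+\frac{\bar L}\alpha\Big)=O\Big(\frac{\bar L(\rho+Q)}\varepsilon\Big).$$

The first epoch lasts $O(N\rho\bar L)$ rounds, during which the regret is at most $12t=O(\sqrt{N\rho\bar Lt})$. The total regret through epoch $j\ge6$ is $O(NQ\rho\bar L2^j)$, and every time in that epoch satisfies $t\ge\rho\bar L4^{j-1}$. This proves the second claim. ∎

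We verify safety with one observation. Let $z$ be an interior point with $2z\in\mathcal A$. Suppose that, at $z$ and $2z$, the loss $h$ is within $\varepsilon$ of a function $\phi$ with $\phi(2z)=2\phi(z)$. Any subgradient $p$ of $h$ at $z$ satisfies $\langle p,z\rangle\le h(2z)-h(z)$. Consequently,
$$h(x)\ge\langle p,x\rangle+2h(z)-h(2z)\ge\langle p,x\rangle-3\varepsilon\qquad\text{for all }x\in\mathcal A.\tag{4}$$

### B.2 Proof of Theorem 1

We construct checklists with $N=Q=27$ for which every $h$ is safe. Assumption 1 gives $\bar L\le2L$. For small enough $c$, the bound in Lemma 3 is then at most $C\sqrt t/2$. Adding the regret after the switch shows that Algorithm 3 is a $(C,\delta)$-demonstrator, and Lemma 3 gives the common action sequence.

**The action set for (a).** Let $f(x)=x_1$ and $g(x)=x_1+|x_2|$. Define
$$S_0=\tfrac12,\qquad S_{k+1}=\rho^{-k-2}S_k,\qquad v_k^\pm=(S_k,\pm\rho^kS_k).$$
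Let $\mathcal A$ be the closed convex hull of the points $v_k^\pm$. The sequence $\rho^kS_k$ decreases to zero, so $0\in\mathcal A\subseteq[0,\frac12]\times[-\frac12,\frac12]$. Checking the generating points shows that, for all $x\in\mathcal A$ and $k\ge0$,
$$|x_2|\le\rho^{k+1}x_1+\rho^{k+2}S_{k+2}.\tag{5}$$

**The checklists.** Given $\varepsilon\le2^{-5}$, let $k\ge0$ be the least integer with $\rho S_{k+2}\le\varepsilon$. Put
$$s=\min\{1/8,\,12\rho\varepsilon\},\qquad\tau=\varepsilon/s=\max\{8\varepsilon,\,1/(12\rho)\}\le1/4.$$
The checklist contains the $25$ grid points $(is,i's)$ with integers $0\le i\le4$ and $|i'|\le i$, each with $\alpha=\varepsilon$. It also contains $v_k^+$ and $v_k^-$, with $\alpha=\tau S_k$.

The grid lies in the triangle with vertices $0,v_0^\pm$, and it satisfies (3) because $g\le8s\le96\rho\varepsilon$ there. For $v_k^\pm$ there are two cases.

- If $k=0$, then $s\le S_0$, so $\alpha\ge\varepsilon$. Also $g/\alpha^2=4/\tau^2\le6\rho/\varepsilon$.
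- If $k\ge1$, then $\varepsilon<\rho S_{k+1}$ by minimality. Hence $12\rho\varepsilon<12\rho^{-k}S_k\le S_k<1/8$, which gives $\tau=1/(12\rho)$ and $\alpha\ge\varepsilon$. Also $g/\alpha^2\le288\rho^{k+2}/S_k=288/S_{k+1}\le288\rho/\varepsilon$.

**Safety when $h$ matches $g$.** Take a subgradient $p$ at $z=(2s,s)$. Comparing $z$ with $(s,s)$ and with $(2s,0)$ gives $p_1,p_2\ge1-2\tau>0$. By (4), $h\ge-3\varepsilon$ wherever $x_2\ge0$. The case $x_2\le0$ is symmetric.

**Safety when $h$ matches $f$.** Take a subgradient $p$ at $z=(s,0)$. Comparing $z$ with $0$ gives $p_1\ge1-2\tau\ge1/2$. Applying (4) at $v_k^\pm$ gives
$$(p_1+\rho^k|p_2|)S_k\le(1+\tau)S_k+3\varepsilon\le(1+4\tau)S_k.$$
Thus $|p_2|\le6\tau\rho^{-k}$.

If $\tau=1/(12\rho)$, then (5) yields $\langle p,x\rangle\ge-\rho S_{k+2}/2\ge-\varepsilon/2$ on $\mathcal A$. If $\tau=8\varepsilon$, then $|x_2|\le1/2$ yields $\langle p,x\rangle\ge-24\varepsilon$. In both cases (4) gives $h\ge-27\varepsilon$.

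**The widths.** Now let $\varepsilon\le1/2$ be arbitrary, and choose $k$ with $S_{k+1}<\varepsilon\le S_k$. The set $\{f\le\varepsilon\}$ contains $(\varepsilon/S_k)v_k^\pm$, so its width in the direction $(0,1)$ is at least $2\rho^k\varepsilon$. The width of $\{g\le\varepsilon\}$ is at most $2\varepsilon$. Finally,
$$1/\varepsilon<2\rho^{(k+1)(k+4)/2}\le\rho^{(k+3)^2/2},$$
so $k>\sqrt{2\log(1/\varepsilon)/\log\rho}-3$. This proves (a).

**Case (b).** Let $f(x)=x/\rho$ and $g(x)=x$. Put $s=\min\{1/2,2\rho\varepsilon\}$, and use the points $0,s,2s$ with $\alpha=\varepsilon$. Condition (3) holds. If $h$ matches either loss, a subgradient at $s$ satisfies $p\ge1/\rho-2\varepsilon/s\ge-4\varepsilon$. By (4), $h\ge-7\varepsilon$. ∎

### B.3 Proof of Theorem 2

For an orthonormal basis $U=(e_1,\dots,e_{d-1},v)$, put $g_U(x)=|\langle v,x\rangle|$. At accuracy $\alpha=2^{-j}$, use the checklist with points $0,\pm e_i,\pm2\alpha v,\pm4\alpha v$, each with tolerance $\alpha$. It satisfies (3) with $\rho=1$ and $N=2d+3$.

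Set $Q=7\sqrt d\,\kappa^{1/4}$. Since $\bar L=O(Ld\log T)$, the bound in Lemma 3 is $O(d^2\sqrt{\log T}\,\kappa^{-1/4})\,C\sqrt t$. This is at most $C\sqrt t/2$ for large $c'$.

**A demonstrator for each basis.** Let $\pi_U$ be Algorithm 3 with $f=g=g_U$. Suppose $h$ matches $g_U$, and take a subgradient $p$ at $2\alpha v$. Comparing with $0$ gives $\langle p,v\rangle\ge0$, and (4) at $\pm e_i$ gives $|\langle p,e_i\rangle|\le4\alpha$. So $h\ge-7\sqrt d\,\alpha$ on the half-ball $\langle v,x\rangle\ge0$, and by symmetry on the whole ball. Every $h$ is safe, and $\pi_U$ is a $(C,\delta)$-demonstrator.

**A demonstrator with a random basis.** Let $\pi$ draw $U$ uniformly and run Algorithm 3 with $f=0$ and $g=g_U$. Fix $h$ and a subgradient $p$ of $h$ at $0$. Let $p^\perp$ be the projection of $p$ onto $v^\perp$.

If $p\ne0$, then $\|p^\perp\|^2/\|p\|^2$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the distribution function is at most $y^{(d-1)/2}$. Thus $\|p\|\le\kappa^{1/4}\|p^\perp\|$, except with probability at most $\kappa^{-(d-1)/4}$. For large $c'$, this probability is at most $\delta/4$ because $L\le(d/10)\log\kappa$.

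If $h$ matches $0$ at accuracy $\alpha$, then $\|p^\perp\|\le2\sqrt d\,\alpha$. Outside the exceptional event this gives $\min h\ge h(0)-\|p\|\ge-Q\alpha$. Matching $g_U$ was treated above. So $h$ is safe with probability at least $1-\delta/4$, and $\pi$ is a $(C,\delta)$-demonstrator.

**Conclusion.** Given $U$, the demonstrator $\pi$ on the loss $0$ and the demonstrator $\pi_U$ on the loss $g_U$ each follow the same fixed schedule with probability at least $1-\delta/4$. In the first case, distortion below $1/\varepsilon$ requires $w_v(K)>2\varepsilon$. In the second, $K\subseteq\mathcal A_\varepsilon$ requires $w_v(K)\le2\varepsilon$. The two failure probabilities therefore sum to at least $1-\delta/4$. Averaging over $U$ finishes the proof. ∎

## C Proof of Theorem 3

Work on $\mathcal E$. By (1), the affine function $\Delta/C$ is feasible in Algorithm 1. This gives the first inequality.

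Let $g(a)=\mu-\langle\theta,a\rangle$ be any feasible function, so $g\ge0$ on $\mathcal A$. Put $t=\max\mathcal T$, $\varepsilon=\varepsilon_t\le2C/\sqrt T$ and $M=\max_{\mathcal A_\varepsilon}g$. If $\Delta(a)>\varepsilon$, then $a^*+(\varepsilon/\Delta(a))(a-a^*)\in\mathcal A_\varepsilon$. Since $g(a^*)\ge0$, it follows that
$$g(a)\le(M/\varepsilon)\max\{\varepsilon,\Delta(a)\}\qquad\text{for all }a\in\mathcal A.$$

If $M=0$, we are done. Otherwise $\ell=3\varepsilon g/M$ is nonnegative and belongs to $\mathcal L_t$. By (2) and feasibility,
$$\frac L{12}\le3\varepsilon\sum_{s\le t}\ell(a_s)\le\frac{9\varepsilon^2\sqrt t}M=\frac{9\varepsilon C}M.$$
Hence $CM/\varepsilon\le108\kappa$, which gives the second inequality. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 4

Work on $\mathcal E$.

**Validity.** If $g$ is an affine minorant of $\Delta$, then $g_+\le\Delta$, so $g/C$ is feasible in Algorithm 2. Taking the supremum over $g$ gives $\Delta\le C\hat\Delta$. The function $\hat\Delta$ is convex and lower semicontinuous, and by separation it is infinite outside $\mathrm{conv}\{a_1,\dots,a_T\}$. Thus $\hat{\mathcal A}_\varepsilon$ is a compact convex subset of $\mathcal A_\varepsilon$.

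The LP constraint at time $n$ also gives, for every probability vector $(p_s)_{s\le n}$,
$$\hat\Delta\Big(\sum_{s\le n}p_sa_s\Big)\le\sqrt n\,\max_sp_s.\tag{6}$$
In particular, the mean $\bar a_n$ lies in $\hat{\mathcal A}_{\varepsilon_n}\subseteq\mathcal A_{\varepsilon_n}$.

Fix $\varepsilon\in[6C/\sqrt T,1]$, and choose $t\in\mathcal T$ with $\varepsilon/6<\varepsilon_t\le\varepsilon/3$. Then $\hat{\mathcal A}_\varepsilon$ contains $\bar a_t$ and is nonempty. Directions with $w_u(\mathcal A)=0$ need no argument, so fix $u$ with $w_u(\mathcal A)>0$ and use the notation of Lemma 1. Put $\hat\sigma=w_u(\hat{\mathcal A}_\varepsilon)/(2\varepsilon_t)$.

**The spread at one time.** Let $n\in\mathcal T$ with $n\le t$, and let $y$ satisfy $\sigma(y)\le\sigma(\varepsilon_n)/H$. In particular, $y>\varepsilon_n$.

The function $6\langle u,a-\bar a_n\rangle/\sigma(\varepsilon_n)$ has oscillation $6\varepsilon_n$ on $\mathcal A_{\varepsilon_n}$. By Lemma 1, either it or its negative belongs to $\mathcal L_n$. With $\xi_s=|\langle u,a_s-\bar a_n\rangle|/\sigma(\varepsilon_n)$, inequality (2) gives
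$$\sum_{s\le n}\big(\xi_s-\Delta(a_s)/H\big)_+^2\ge L/432.$$
Lemma 1 at level $y$ gives $\xi_s\le(y+\Delta(a_s))/H$. Each summand is therefore at most $\xi_sy/H$, and $\sum_{s\le n}\xi_s\ge LH/(432y)\ge2C^2/y$. It follows that
$$m_n:=\frac1n\sum_{s\le n}|\langle u,a_s-\bar a_n\rangle|\ge\frac{2\sigma(\varepsilon_n)\varepsilon_n^2}y.$$

**From spread to estimated width.** Let $\zeta_s$ be the sign of $\langle u,a_s-\bar a_n\rangle$, and let $\bar\zeta$ be the average of these signs. Define
$$z^\pm=\frac1n\sum_{s\le n}\Big(1\pm\frac{\zeta_s-\bar\zeta}2\Big)a_s.$$
The weights lie in $[0,2/n]$ and sum to one, so $C\hat\Delta(z^\pm)\le2\varepsilon_n$ by (6). Moreover, $\langle u,z^+-z^-\rangle=m_n$.

Put $\lambda=\varepsilon_t/\varepsilon_n\le1$. By convexity, both points $(1-\lambda)\bar a_t+\lambda z^\pm$ satisfy $C\hat\Delta\le3\varepsilon_t\le\varepsilon$. Hence $w_u(\hat{\mathcal A}_\varepsilon)\ge\lambda m_n$, and we have shown that
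$$\hat\sigma\ge\frac{\sigma(\varepsilon_n)\,\varepsilon_n}y\qquad\text{whenever }n\in\mathcal T,\ n\le t,\ \sigma(y)\le\frac{\sigma(\varepsilon_n)}H.\tag{7}$$
Such a $y$ always exists because $\sigma(y)\to0$ as $y\to\infty$. In particular, $\hat\sigma>0$.

**Combining the scales.** Put $B=2H$ and define $q$ by $\sigma(\varepsilon_t)=B^q\hat\sigma$. Since $w(\varepsilon)\le\varepsilon\sigma(\varepsilon_t)\le6\varepsilon_t\sigma(\varepsilon_t)$,
$$w_u(\mathcal A_\varepsilon)\le3B^q\,w_u(\hat{\mathcal A}_\varepsilon).\tag{8}$$
It remains to bound $q$.

Let $y_0=\varepsilon_t$. Given $y_i$, let $y_{i+1}$ be the first of $2y_i,4y_i,\dots$ at which $\sigma\le\sigma(y_i)/H$. Since $w$ is nondecreasing, $\sigma(2y)\ge\sigma(y)/2$. Minimality therefore gives $\sigma(y_{i+1})\ge\sigma(y_i)/B$.

Let $I\ge1$ be the first index with $y_I>1$. We use three facts.

1. For $i<I$, we have $y_i=\varepsilon_n$ for some $n\in\mathcal T$ with $n\le t$. So (7) gives $y_{i+1}/y_i\ge\sigma(y_i)/\hat\sigma\ge B^{q-i}$.
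2. We have $w(1)/y_I=\sigma(y_I)\ge\sigma(y_{I-1})/B\ge w(1)/B$. Hence $y_I\le B$.
3. For $n=\min\mathcal T$, we have $\varepsilon_n\in(1/2,1]$, so (7) applies with $y=H$. It gives $\hat\sigma\ge\sigma(1)/B\ge\sigma(y_I)/B\ge B^{-I-1}\sigma(y_0)$. Hence $q\le I+1$.

If $q<2$, the theorem follows from (8). Otherwise put $m=\lfloor q\rfloor-1$, so that $1\le m\le I$ by Fact 3. Multiplying Fact 1 over $i<m$ and using Fact 2 gives
$$B^{(m+1)(m+2)/2-1}\le\prod_{i<m}B^{q-i}\le\frac{y_m}{y_0}\le\frac{6B}\varepsilon.$$
Since $m+1>q-1$ and $\log_B6<1/4$, we obtain $(q-1)^2\le4.5+2\log_B(1/\varepsilon)$. Thus $q\le3.2+\sqrt{2\log_B(1/\varepsilon)}$, and
$$3B^q\le B^4\exp\sqrt{2\log B\,\log(1/\varepsilon)}=D(\varepsilon).$$
Together with (8), this proves the theorem. ∎

### D.2 Proof of Theorem 6

Work again on $\mathcal E$.

**(a)** The argument of Lemma 1, applied to $\Delta^{1/p}$, shows that $w(y)/y^{1/p}$ is nonincreasing. So (7) applies with $n=t$ and $y=H^{p/(p-1)}\varepsilon_t$. It gives $B^q\le H^{p/(p-1)}$, and (8) finishes the proof.

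**(b)** For $\varepsilon=\max\{\Delta(a),\varepsilon_*\}$, both $a$ and $\bar a_T$ lie in $\mathcal A_\varepsilon$. Theorem 4 gives $\mathcal A_\varepsilon-\mathcal A_\varepsilon\subseteq D(\hat{\mathcal A}_\varepsilon-\hat{\mathcal A}_\varepsilon)$, so $\tilde\Delta(a)\le\varepsilon$.

Conversely, suppose $a=\bar a_T+D(z-z')$ with $z,z'\in\hat{\mathcal A}_\varepsilon$ and $\varepsilon\ge\varepsilon_*$. Consider the polynomial
$$P(\lambda,\nu)=\Delta\big(\bar a_T+\lambda(z-\bar a_T)+\nu(z'-\bar a_T)\big).$$
It has degree at most $m$ and takes values in $[0,\varepsilon]$ on the standard triangle. All norms on this finite-dimensional space of polynomials are equivalent, so the absolute values of its coefficients sum to at most $c_m\varepsilon$. Hence $\Delta(a)=P(D,-D)\le c_mD^m\varepsilon$. Taking the infimum over $\varepsilon$ completes the proof. ∎
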